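# The Optimal Speed of Trial-and-Error Learning for Channel Allocation with Finitely Many Moods

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the channel-allocation scheme of Wang, Leshem, Niyato and Han, each link runs an automaton with four moods, and the sizes of its payoffs enter only through a few acceptance probabilities. Their regret bound depends on the mixing time of the resulting Markov chain, which is not estimated. We ask how fast any automaton of this kind can be. Fix a network of $M$ links whose payoffs are multiples of $1/W$. Allow each link a bounded number of states and $q$ payoff-dependent probabilities of arbitrary functional form. We prove that the least time needed to learn an optimal allocation is
$$\exp\left(W^{1/\lfloor q/(M-1)\rfloor+o(1)}\right),$$
and that learning is impossible for large $W$ when $q<M-1$. For $M\ge3$, polynomial time requires $(\frac12+o(1))\log_2\ln W$ bits of state per link, and this many suffice. For $M\ge 3$ and acceptance probabilities of the usual exponential form, time $e^{\Omega(W)}$ is needed even for the optimal channels to lead the expected visit counts.

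## I. Introduction

Trial-and-error learning suits low-complexity devices because it needs no identities, no common starting time and almost no memory. A link stores a mood, a benchmark channel and a benchmark payoff. It accepts a new channel with probability $\epsilon^{F(u)}$ or $\epsilon^{G(u-\bar u)}$, where $u$ is the new payoff, $\bar u$ is the benchmark, and $F,G$ are affine. Wang et al. [1] run this rule, due to Pradelski and Young [2], in each context of a multi-player bandit game. Their analysis chooses $\epsilon$ so that the optimal allocation has stationary probability at least $2/3$, and then treats the mixing time as a constant.

One expects this constant to be large when two allocations have nearly equal values. It is less clear whether the cause is the particular rule or its small memory. Would more moods help, or more acceptance functions, or better ones? In this paper, we determine the best possible dependence on the payoff resolution over all such designs.

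Section II reviews related work, and Section III defines the class of rules. Section IV describes the algorithm behind the upper bounds. Section V proves the main theorem and the memory threshold. Section VI treats the visit counts from which [1] selects its exploitation policy, and Section VII concludes.

## II. Related Work

### A. Payoff-Based Learning of Efficient Allocations

The rules of [2] and of Marden, Young and Pao [3] select efficient outcomes as $\epsilon\to0$. Bistritz and Leshem [4] brought this approach to multi-player bandits. Gaveau et al. [5] studied the speed of the two rules through approximate chains for binary payoffs. For log-linear learning in potential games, Maddux et al. [6] proved an upper bound that is exponential in the inverse gap when the exact optimum is sought. These results concern particular rules.

With more memory, links can send their estimates through deliberate collisions [7], [8]. We use that signalling idea, but a link with boundedly many states cannot store a payoff, or even the position of a bit within one. Babichenko [9] proved that finite memory obstructs completely uncoupled convergence to Nash equilibrium. We know of no earlier time lower bound for efficient allocation that covers all finite-state rules, and no earlier bounded-state rule that is subexponential in the inverse gap.

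### B. Probabilistic Automata

Finite-memory inference goes back to Hellman and Cover [10]. Races between rare events were used by Freivalds [11], and the Markov chain tree theorem was used for memory lower bounds by Leighton and Rivest [12]. Our Lemma 2 adapts the rounding argument of Dwork and Stockmeyer [13]. By itself it gives the exponent $(M-1)/q$, which is too small unless $M-1$ divides $q$. The exact exponent needs a new geometric lemma, related in spirit to colorful transversal theorems [14]. Section VI uses the quadrant obstruction of Minsky and Papert [15].

### C. Contribution

- We find the optimal exponent of the learning time for every $M$ and $q$. Extra acceptance probabilities improve it only in complete batches of $M-1$.
- For $M\ge3$, we find the memory needed for polynomial time, including its leading constant.
- For $M\ge 3$, we prove that no tuning of $\epsilon,F,G$ in [1] achieves the required stationary probability with a subexponential worst-case mixing time.

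## III. Problem Formulation

### A. Network Model

There are $M\ge2$ links and $L\ge M$ channels. Write $[n]=\{1,\dots,n\}$. Link $m$ knows only its own *row* $(w_{m,1},\dots,w_{m,L})\in[W]^L$. In each round it plays a channel $l$, and receives $w_{m,l}/W$ if it is alone there and $0$ otherwise. Its only new information is therefore whether it collided. A joint action is *optimal* if it maximizes the total payoff. Any other joint action loses at least $1/W$.

This is the intermediate game of [1], with the frozen reward estimates lying on a grid. Since [1] treats its contexts separately, one context suffices here.

Asymptotic notation refers to $W\to\infty$. Constants may depend on $M$, $L$, a fixed tolerance $\eta\in(0,2/5]$, and any other parameter declared fixed.

### B. Finite-State Learning Rules

The *ranking* of a row is the order of its entries, including ties.

**Definition 1 (Rule).** In a $(K,q)$-*rule*, each link has $K$ states and $q$ *coins*, whose biases are arbitrary functions of $W$ and its row. In each round the link:

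1. draws a channel from a distribution determined by its state;
2. observes the collision bit and tosses its coins;
3. draws a new state from a distribution determined by its state, channel, collision bit and coin outcomes.

The distributions in steps 1 and 3 may depend on $W$ and on the ranking, but not otherwise on the row. All draws use fresh private randomness.

Payoff-independent probabilities such as $\epsilon$ are thus free. The rule of [1] has $K\le4L(L+1)$, because its benchmark payoff is zero or one of the $L$ payoffs $u_l=w_{m,l}/W$. Its coins have biases $\epsilon^{F(u_l)}$, $\epsilon^{G(u_l)}$ and $\epsilon^{G(u_l-u_{l'})}$ for $u_l>u_{l'}$.

**Definition 2 (Learning Time).** The *learning time* $\tau$ is the least $n$ such that, for every payoff matrix and every joint state, the expected fraction of optimal rounds among the next $n$ is at least $1-\eta$. If there is no such $n$, then $\tau=\infty$.

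Our upper bounds use identical links. Our lower bounds allow different links to run different automata.

## IV. Frame-Based Learning Algorithm

The links jointly simulate a central *controller* with $Q\ge2$ states. Each link has a *home* channel and a private register of $b\ge0$ bits. The controller sees the homes and rankings, and numbers the links by increasing home. In one *step* it gives each link an instruction. An instruction is a random operation that may use the link's coins and register, and returns one bit. The controller then updates its state and may assign new, distinct homes.

When the homes are distinct, the links can exchange one bit each as follows. One round is reserved for each ordered pair $(l,l')$ of distinct channels. In that round, the link with home $l$, if any, plays $l'$ if its bit is $1$. In all other cases links stay at home. The link with home $l'$ reads the bit from its collision feedback.

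> **Algorithm 1: Program of one link.** A link is *content* or *discontent*. A content link cycles through a frame of $J$ rounds.
>
> 1. *Position $0$.* Play a uniformly random channel and ignore the outcome.
> 2. *Positions $1,\dots,J_0$ (control rounds).* Exchange a presence bit, the ranking and the local copy of the controller state. Adopt the copy held by the link with the lowest home. Execute the instruction, exchange the answers, and update the controller state and the home. Skip the update if the received data are malformed.
> 3. *Positions $J_0+1,\dots,J-1$ (data rounds).* Play the home channel. On a collision, become discontent.
> 4. *When discontent.* Play a uniformly random channel. With probability $1/2$, become content with that channel as home and with position $0$ next.

Here $J_0=O(\ln Q)$, and we take $J=\lceil2(J_0+1)/\eta\rceil$. Apart from its register, a link stores $O(\ln Q)$ bits.

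## V. Analysis of the Learning Time

We state the main result first and then develop its proof.

**Theorem 1 (Main Theorem on the Learning Time).** *Fix $q\ge1$ and let $r=\lfloor q/(M-1)\rfloor$.*

1. *If $r=0$, then for fixed $K$ and large $W$, every $(K,q)$-rule has $\tau=\infty$.*
2. *If $r\ge1$, then for fixed $K$ and large $W$, every $(K,q)$-rule has*
$$\ln\tau\ge W^{1/r}/(\ln W)^{O(1)}.$$
*If $M-1$ divides $q$, then $\ln\tau=\Omega(W^{1/r})$.*
3. *If $r\ge1$, there are $(K,q)$-rules with $K$ independent of $W$ and $\ln\tau=O(W^{1/r})$.*

*Proof Sketch.* Only $M-1$ payoff differences of a link matter. The upper bound writes each of them with $r$ digits and stores one digit in each coin. For the lower bound, the log-odds of the coins can be rounded to a lattice point in a cube of side $O(\ln\tau)$. Each comparison of a payoff with a threshold must then be decided by boundedly many hyperplanes. A trace argument shows that some payoff can use only $r$ of the $q$ dimensions. Section V-A proves part 3, and Sections V-B to V-D prove parts 1 and 2.

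### A. Synchronization and the Upper Bound

A *routine* is a controller program that leaves the homes unchanged until it halts. Its output then becomes the new assignment of homes, provided it is collision-free.

**Lemma 1.** *Let $\zeta=\eta/8$. Suppose a routine with $Q$ states and $b$-bit registers halts within $T\ge1$ expected steps from every configuration. Suppose that from its start state, whatever the homes and registers, it outputs an optimal allocation with probability at least $1-\zeta$. Then there is a rule with the same coins, $K=2^bQ^{O(1)}$ and $\tau\le Q^{O(1)}T$.*

*Proof.* Call a joint state *legal* if all links are content, are at position $0$, and have distinct homes. From a legal state, Algorithm 1 executes one controller step per frame forever. We first bound the time needed to reach a legal state.

Suppose all links are content. If their positions agree, the last round of the current frame either contains a collision or leads to a legal state. Otherwise two positions differ by some $s\not\equiv0\pmod J$, with $0<s<J$. One of $s$ and $J-s$ is at least $J/2>J_0$. Hence, unless some link becomes discontent earlier, within $J$ rounds one link is at position $0$ while another is in a data round. They collide with probability $1/L$. So with probability at least $1/L$, within $J$ rounds the state is legal or some link is discontent.

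Suppose some link is discontent. With probability $e^{-O(J)}$, all discontent links stay discontent and one of them hits the content links in their data rounds, until all are discontent. This takes at most $MJ$ rounds. With probability at least $(2L)^{-M}$, they then become content simultaneously on distinct channels. Thus a legal state is reached in expected time $e^{O(J)}=Q^{O(1)}$.

Let the controller alternate between the routine and a waiting stage, which it leaves with probability $\zeta/T$ per step. Call a step *bad* if it belongs to the routine or the homes are not optimal. Before the first fresh start of the routine, the expected number of bad steps is at most $T+T/\zeta$. In $n$ steps there are at most $\zeta n/T$ fresh starts in expectation. Each contributes at most $T+\zeta\cdot T/\zeta=2T$ expected bad steps. So the expected number of bad steps is at most $O(T)+\eta n/4$.

At most a fraction $\eta/2$ of each frame is not data. The expected number of non-optimal rounds among the first $n$ rounds is therefore at most $Q^{O(1)}+O(JT)+3\eta n/4$. ∎

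*Proof of Theorem 1, part 3.* Order each link's channels by decreasing payoff, breaking ties by index. Some optimal allocation gives every link one of its first $M$ channels. Indeed, a link outside its first $M$ can move to a free one among them without loss. Call the collision-free allocations of this kind *candidates*. The controller can list them from the rankings.

Let $e_{m,k}\in\{0,\dots,W-1\}$ be the $k$-th largest entry of row $m$ minus the $M$-th largest, for $k\le M$. Up to a common constant and the factor $1/W$, the candidate with ranks $(k_m)$ has value $\sum_m e_{m,k_m}$.

Put $B=\max\{2,\lceil W^{1/r}\rceil\}$ and write each $e_{m,k}$ with $r$ digits in base $B$. For each digit $x$ use a coin of bias $\lambda^x$, where $\lambda\in(0,1)$ is a constant chosen below. Since $e_{m,M}=0$, only $r(M-1)\le q$ coins depend on the row.

The routine scans the candidates and keeps the best. To compare two of them, let $s_j$ and $s'_j$ be the sums of their $j$-th digits, starting from the least significant. Define carries by
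$$\kappa_0=0,\qquad \kappa_j=\lfloor(\kappa_{j-1}+s_j-s'_j)/B\rfloor. \tag{1}$$
By induction $|\kappa_j|\le M$. The first candidate is at least as good as the second exactly when $\kappa_r\ge0$. Moreover, $\kappa_j$ is the largest integer $h\in[-M,M]$ such that
$$s_j-s'_j>y,\qquad y=hB-\kappa_{j-1}-\tfrac12. \tag{2}$$

We decide (2) by a race. Repeatedly choose one of the two candidates with a fair bit. Toss its $M$ digit coins and one payoff-independent coin, whose bias is $\lambda^{\max(-y,0)}$ for the first candidate and $\lambda^{\max(y,0)}$ for the second. Stop when all the tossed coins show heads. The two success probabilities are
$$\lambda^{s_j+\max(-y,0)}\quad\text{and}\quad\lambda^{s'_j+\max(y,0)}.$$
Their ratio is $\lambda^{s_j-s'_j-y}$, and $|s_j-s'_j-y|\ge1/2$. Declaring (2) true when the second candidate wins therefore errs with probability at most $\sqrt\lambda$. One of the two probabilities is at least $\lambda^{MB}$, so the race takes $O(\lambda^{-MB})$ expected steps.

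The number of races is bounded independently of $W$, so a small constant $\lambda$ makes the total error at most $\zeta$. The controller stores only two candidates, $j$, $\kappa$, $h$ and a bounded program counter. Lemma 1 applies with $b=0$, $Q=O(1)$ and $T=e^{O(B)}$. ∎

### B. From a Rule to Separated Lattice Points

We use two standard facts.

**Fact 1 (Markov Chain Tree Theorem [12]).** *In a finite Markov chain with a single closed communicating class, the stationary probability of $z$ is proportional to the sum, over spanning trees directed towards $z$, of the product of the transition probabilities on the edges.*

**Fact 2.** *Any $n\ge1$ hyperplanes cut $\mathbb R^q$ into $O(n^q)$ open cells.*

Put $d=M-1$ and $N=\lfloor(W-2)/(4M)\rfloor$. For $v\in[N]^d$, give link 1 the entries
$$w_{1,i}=2iN+2v_i\quad(i\le d),\qquad w_{1,M}=2N.$$
For $i\le d$ and $1\le t<N$, the *test* $(i,t)$ specifies the other rows. Link 2 has $w_{2,i}=2iN+2t+1$ and $w_{2,M}=2N$. Each of the links $3,\dots,M$ has entry $W$ on its own channel from $[M]\setminus\{i,M\}$. All unspecified entries equal $1$. The ranking of link 1 does not depend on $v$.

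Links 1 and 2 together earn at most $4MN<W-1$. So an optimal allocation leaves links $3,\dots,M$ alone on their own channels, and gives channels $i$ and $M$ to links 1 and 2. Consequently,
$$\text{link 1 uses channel } i \text{ in the optimum}\iff v_i>t. \tag{3}$$

Suppose $\tau<\infty$. Put $S=K^M$ and $\rho=1/(100\tau)$. Modify the joint chain so that after each round it jumps to a fixed joint state with probability $\rho$. Its stationary law is the law of the original chain after a geometric number of rounds, with weights $\rho(1-\rho)^k$ for $k\ge0$.

Let $\beta=1/(100qS)$. For $\theta\in\mathbb Z^q$, let $\phi_{i,t}(\theta)$ be the stationary probability that link 1 plays channel $i$ in test $(i,t)$, when its coins have log-odds $\beta\theta$.

**Lemma 2.** *Let $R=\lceil100qS\ln(10^4q\tau)\rceil$. There is a map $\theta:[N]^d\to\mathbb Z^q\cap[-R,R]^q$ such that $\phi_{i,t}(\theta(v))\ge0.57$ when $v_i>t$, and $\phi_{i,t}(\theta(v))\le0.43$ when $v_i\le t$. In particular,*
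$$N^d\le(2R+1)^q. \tag{4}$$

*Proof.* Split time into blocks of $\tau$ rounds. Each block has an expected optimal fraction of at least $0.6$. Within a block, every geometric weight is at least $0.99$ times the first. With the true coins, the stationary probability of optimal play is therefore at least $0.594$.

Clip the biases of link 1 to $[\delta,1-\delta]$, where $\delta=\rho/(100q)$. Coupling the tosses until the geometric time shows that the stationary law moves by at most $q\delta/\rho=0.01$ in total variation.

Next round each log-odds to the nearest multiple of $\beta$. This defines $\theta(v)$, independently of the test. The probabilities of heads and tails change by factors within $e^{\pm\beta}$, so transition probabilities change by factors within $e^{\pm q\beta}$. By Fact 1, stationary probabilities change by factors within $e^{\pm2q\beta S}=e^{\pm0.02}$.

Optimal play still has probability at least $0.584e^{-0.02}>0.57$, and (3) gives the two inequalities. Any two distinct $v$ are distinguished by some test, so $\theta$ is injective and (4) follows. ∎

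For Lemmas 3 and 4, fix $K$ and $q$, and let $\mathcal A=\{-S,\dots,S\}^q\setminus\{0\}$. Call a hyperplane *admissible* if it has the form $\alpha\cdot z=h+\frac12$ with $\alpha\in\mathcal A$ and $h\in\mathbb Z$.

**Lemma 3.** *For each test $(i,t)$ there is a set $\mathcal H_{i,t}$ of $O(1)$ admissible hyperplanes such that, whenever $v_i\le t<v'_i$, one of them separates $\theta(v)$ from $\theta(v')$.*

*Proof.* Let $p_1,\dots,p_q$ be the biases of link 1. Each transition probability equals $\prod_j(1-p_j)$ times a multi-affine polynomial in the odds with nonnegative coefficients. The common factor cancels in Fact 1, and a tree has $S-1$ edges. Hence
$$\phi_{i,t}(\theta)=\frac{\sum_\gamma a_\gamma Z_\gamma(\theta)}{\sum_\gamma Z_\gamma(\theta)},\qquad Z_\gamma(\theta)=c_\gamma e^{\beta\gamma\cdot\theta}.$$
Here $\gamma$ ranges over a subset of $\{0,\dots,S-1\}^q$, and $c_\gamma>0$ and $a_\gamma\in[0,1]$ do not depend on $\theta$.

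Put $D=20S^q$, and consider the comparisons $Z_\gamma\ge(j/D)Z_{\gamma'}$ for $\gamma\ne\gamma'$ and $j\in[D]$. On integer points, each is decided by an admissible hyperplane with normal $\gamma-\gamma'$. Let $\mathcal H_{i,t}$ consist of these hyperplanes.

If two points agree on all comparisons, they have a common largest term. Divide the numerator and denominator by that term. Each normalized term differs between the two points by at most $1/D$, and both denominators are at least $1$. So the two values of $\phi_{i,t}$ differ by at most $2S^q/D=0.1$. By Lemma 2, its values at $\theta(v)$ and $\theta(v')$ differ by at least $0.14$. ∎

### C. Dividing the Dimensions among the Payoffs

Inequality (4) would allow each coordinate of $v$ to use $q/d$ dimensions. The next lemma shows that this number must be rounded down.

**Lemma 4.** *If $q\ge d\ge2$ and $N\ge 2$, then $N\le R^{r}(\ln NR)^{O(1)}$, where $r=\lfloor q/d\rfloor$.*

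*Proof.* *Step 1: disjoint cells.* Take a balanced binary search tree with leaves $1,\dots,N$ and thresholds at its internal nodes. For $i\le d$ and $x\in[N]$, collect the hyperplanes of $\mathcal H_{i,t}$ over all ancestors $t$ of $x$. By Fact 2, they cut the cube $(-R-\frac12,R+\frac12)^q$ into $O(\ln^qN)$ open cells, which we number. Let $C_i(v)$ be the cell of the arrangement for $(i,v_i)$ that contains $\theta(v)$.

If $v_i\ne v'_i$, the lowest common ancestor of these two leaves supplies a hyperplane that belongs to both arrangements and separates $\theta(v)$ from $\theta(v')$. Thus
$$v_i\ne v'_i\ \Longrightarrow\ C_i(v)\cap C_i(v')=\emptyset. \tag{5}$$

*Step 2: common shapes.* The offsets are half-integers, so $C_i(v)$ contains a Euclidean ball of constant radius about $\theta(v)$. For $\alpha\in\mathcal A$, the range of $\alpha\cdot z$ on this cell therefore has length between a positive constant and $O(R)$. Round this length up to a power of two, denoted $\omega_{i,\alpha}$.

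Label $v$ by the numbers of its $d$ cells and by all the $\omega_{i,\alpha}$. Some label is shared by a set $V\subseteq[N]^d$ of density $\mu\ge(\ln NR)^{-O(1)}$. On $V$, the cell $C_i(v)$ depends only on $v_i$. For this label define
$$A_i=\sum_{\alpha\in\mathcal A}\frac{\alpha\alpha^\top}{\omega_{i,\alpha}^2},\qquad\|z\|_i^2=z^\top A_iz.$$
Since $\mathcal A$ contains the unit vectors, there are constants $c,c'>0$ with
$$cR^{-2}I\preceq A_i\preceq c'I. \tag{6}$$

For $v\in V$, the cell $C_i(v)$ has $\|\cdot\|_i$-diameter at most $\sqrt{|\mathcal A|}$. It also contains a $\|\cdot\|_i$-ball of radius $1/(2|\mathcal A|)$. To see this, choose for each $\alpha\in\mathcal A$ a minimizer of $\alpha\cdot z$ on the closure of the cell, and let $\bar z$ be the average of these points. For every $\alpha\in\mathcal A$,
$$\sup_{z\in C_i(v)}\alpha\cdot z-\alpha\cdot\bar z>\frac{\omega_{i,\alpha}}{2|\mathcal A|}.$$
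The cell is an intersection of open half-spaces with outer normals in $\mathcal A$, and $|\alpha\cdot y|\le\omega_{i,\alpha}\|y\|_i$ for all $y$. So the stated ball about $\bar z$ lies in the cell. Comparing volumes gives the following packing property.

(P) A set of $\|\cdot\|_i$-diameter at most $\sqrt q$ meets only $O(1)$ members of any pairwise disjoint family of cells $C_i(v)$, $v\in V$.

*Step 3: a coordinate with few dimensions.* Let $A=\sum_iA_i$. Since $\sum_i\operatorname{tr}(A^{-1}A_i)=q$, some $i$ has $\operatorname{tr}(A^{-1}A_i)\le q/d$. Choose linear coordinates in which the quadratic form $A$ is the identity and $A_i$ is diagonal, with entries $1\ge\xi_1\ge\dots\ge\xi_q\ge0$. By (6) and $d\ge2$, every $1-\xi_k$ is $\Omega(R^{-2})$. Since $d(r+1)\ge q+1$,
$$\xi_{r+1}\le\frac{q}{d(r+1)}\le\frac q{q+1}.$$

Some line of $[N]^d$ in direction $i$ contains at least $\mu N$ points of $V$. For every $j\ne i$, these points share the cell $C_j$. Hence any difference $y$ of their images under $\theta$ satisfies
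$$\sum_k(1-\xi_k)y_k^2=\sum_{j\ne i}\|y\|_j^2\le d|\mathcal A|.$$
The images therefore lie in a box with $r$ sides of length $O(R)$ and $q-r$ sides of length $O(1)$. Cover this box by $O(R^r)$ unit cubes. Each has $\|\cdot\|_i$-diameter at most $\sqrt q$, so by (5) and (P) it contains $O(1)$ of the images. Thus $\mu N=O(R^r)$. ∎

### D. Lower Bounds on Time and Memory

*Proof of Theorem 1, parts 1 and 2.* Suppose $\tau<\infty$. The $O(N)$ hyperplanes of all the tests separate all $N^d$ points $\theta(v)$. Fact 2 gives $N^d=O(N^q)$, with a constant independent of $\tau$. For $q<d$ this fails when $W$ is large, which proves part 1.

For part 2, recall that $N=\Theta(W)$ and $R=O(\ln 2\tau)$. If $q=rd$, then (4) gives $R=\Omega(N^{1/r})$. Otherwise $d\ge2$, and either $R\ge N$ or Lemma 4 gives $R\ge N^{1/r}/(\ln N)^{O(1)}$. ∎

No bounded number of moods therefore gives polynomial time. We now let $K$ grow with $W$ and allow any number of coins.

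**Theorem 2.** *A rule with $\tau\le W^{O(1)}$ needs $K=\Omega\big(\sqrt{\ln W/\ln\ln W}\big)$. For $M\ge3$, there is a rule with $K=\sqrt{\ln W}\,(\ln\ln W)^{O(1)}$ and $\tau=(\ln W)^{O(1)}$.*

*Proof.* Given the state, channel and collision bit, the next state has some row-dependent distribution on $[K]$. It can be sampled with $K$ coins, by taking the first that shows heads. So we may assume $q=2LK^2$. The constants in Lemma 2 are explicit, and (4) gives $\ln W=O(K^2(\ln K+\ln\ln W))$. The lower bound follows.

For the upper bound, arrange the binary digits of each row in a $2^b\times2^b$ table, where $2b=\log_2\ln W+O(1)$. An address $(x,y)$, read as a string of $2b$ bits, encodes a channel and a digit position. Each table entry is a coin of bias $0$ or $1$.

The instructions are to read a specified register bit, to write one, or to *probe*. In a probe, a link whose register holds $x$ draws $y'$ uniformly, returns entry $(x,y')$, and overwrites its register with $y'$. A controller with $b^{O(1)}$ states can copy, compare and increment registers bit by bit.

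The current address is kept in the registers of two links. To read that entry from link $m$, first move the address to two links other than $m$, which is possible because $M\ge3$. Then repeat the following: copy $x$ to link $m$, probe, and compare its register with $y$. When they agree, the returned bit is the required entry. This takes $2^b$ expected attempts and never errs.

The routine compares all collision-free allocations using (1) with $B=2$ and the digits of the $w_{m,l}$. It resets the digit position before each comparison and increments it until overflow. Thus $Q=b^{O(1)}$, and the expected time from any configuration is $2^{O(b)}$. Lemma 1 completes the proof. ∎

## VI. Adaptation to Visit Counts

In [1], a link finally exploits the channel on which it was most often content. Counting can detect a small statistical advantage, so it might succeed long before the chain plays optimally most of the time. We show that this does not remove the exponential cost for the usual acceptance functions.

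A rule is *log-affine* if, for each ranking, the logarithm of each bias is an affine function of the row. The coefficients may depend arbitrarily on $W$. This includes the rules of [1]–[3] for every choice of their parameters.

**Definition 3 (Lead Time).** A *tally* credits each transition (state, channel, collision bit, new state) of a link to at most one channel. It may depend on $W$ and the ranking. The *lead time* $\sigma$ is the least $n$ with the following property. For every matrix with a unique optimum, every joint state and every link, the expected credit of the link's optimal channel over the next $n$ rounds exceeds that of each other channel by at least $1$.

**Theorem 3.** *Fix $M\ge3$, $K$ and $q$. Every log-affine $(K,q)$-rule, with any tally, has $\sigma\ge e^{\Omega(W)}$.*

*Proof.* Let $n=\lfloor W/20\rfloor\ge2$. For integers $|x|,|y|\le n-1$, give links 1–3 the following entries on channels 1–3:
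$$\begin{pmatrix}3n+x&5n+y&7n\\2n&n&6n\\2n&4n&n\end{pmatrix}.$$
Link $m\ge4$ has entry $W$ on channel $m$, and all other entries are $1$. The rankings do not depend on $(x,y)$.

Since $W-1>17n$, an optimum keeps links $m\ge4$ on their own channels, and it then assigns channels 1–3 to links 1–3. The assignments $(1,3,2)$, $(2,3,1)$ and $(3,1,2)$ have values $13n+x$, $13n+y$ and $13n$. The others have value at most $10n$. So link 2 uses channel 1 when $x,y<0$, and channel 3 when $\max(x,y)>0$ and $x\ne y$. In both cases the optimum is unique.

Suppose $\sigma<\infty$ and put $\rho=1/(10\sigma^2)$. Starting from a fixed joint state, let $D_k\in[-1,1]$ be link 2's expected credit to channel 1 minus its expected credit to channel 3 in round $k$. Define
$$\Lambda(x,y)=\sum_{k\ge0}\rho(1-\rho)^kD_k.$$
In the first case, $D_k$ sums to at least $1$ over each block of $\sigma$ rounds. The block then contributes at least $1-\rho\sigma^2=0.9$ times its first weight. These first weights sum to at least $1/\sigma$, so $\Lambda\ge0.9/\sigma$. In the second case, likewise, $\Lambda\le-0.9/\sigma$.

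Write a bias of link 1 as $e^{-\ell(x,y)}$. The affine function $\ell$ is nonnegative on the square, so
$$|\partial_x\ell|+|\partial_y\ell|\le\ell(0,0)/(n-1).$$
Restrict to $|x|,|y|\le(n-1)/2$, and put $\delta=1/(40q\sigma^3)$. A coin with $\ell(0,0)\ge2\ln(1/\delta)$ has bias at most $\delta$ there. Set all such biases to zero. By coupling, $\Lambda$ changes by at most $2q\delta/\rho=0.5/\sigma$, so it keeps its sign in both cases. For every remaining coin, $\ell$ has slopes $O(\ln(2\sigma)/W)$.

Let $P$ be the joint transition matrix. Since $\det(I-(1-\rho)P)>0$, Cramer's rule shows that $\Lambda$ has the sign of a polynomial of bounded degree in the biases. This polynomial takes the form
$$f(x,y)=\sum_{j=0}^{j_0}\sum_{k=0}^{k_0}c_{jk}\,e^{a_jx+b_ky}.$$
Here $j_0,k_0=O(1)$, the $a_j$ are distinct, the $b_k$ are distinct, and all of them are $O(\ln(2\sigma)/W)$ in absolute value.

If the theorem fails, then $\ln\sigma=o(W)$ along a sequence of rules with $W\to\infty$. Pass to a subsequence on which $j_0$ and $k_0$ are constant. Choose $U\to\infty$ with $U=o(W/\ln2\sigma)$, and consider $f(UX,UY)$ on $[-1,1]^2$.

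Replace the basis $e^{Ua_jX}$ by the divided differences of $a\mapsto e^{aX}$ at $Ua_0,\dots,Ua_j$. These span the same space. Since the nodes tend to zero, they converge uniformly to $X^j/j!$. Do the same in $Y$, and scale the coefficient vector of $f(UX,UY)$ in the product basis to unit length. A subsequence of the scaled functions then converges uniformly to a nonzero polynomial $\Phi$.

The rescaled integer points become dense. So, within $[-1,1]^2$, we have $\Phi\ge0$ on the quadrant $X,Y<0$ and $\Phi\le0$ on the other three quadrants. The lowest-degree nonzero homogeneous part $\Phi_0$ has the same weak signs. If its degree is even, $\Phi_0$ vanishes on the negative quadrant, by comparison with the positive one. If its degree is odd, it vanishes on the two remaining quadrants, which are opposite. In either case $\Phi_0\equiv0$, a contradiction. ∎

**Corollary 1.** *Let $M\ge3$. Suppose $\epsilon,F,G$ in the rule of [1] are chosen so that, for every matrix in $[W]^{M\times L}$ with a unique optimum, the benchmark actions are optimal with stationary probability at least $2/3$. Then the mixing time is $e^{\Omega(W)}$ for some such matrix.*

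*Proof.* Credit the benchmark channel in every round. In stationarity, the optimal channel leads every other by at least $1/3$ per round. From any initial state, the total variation distances to stationarity sum to $O(t_{\rm mix})$. Hence $\sigma=O(\max_w t_{\rm mix})$, and Theorem 3 applies. ∎

**Remark 1 (Two Links).** Theorem 3 fails for $M=2$. If the two best channels differ, the controller assigns them. Otherwise link $m$ tosses one coin of bias $\exp(-1+e_{m,1}/W)$ in each frame. If exactly one coin shows heads, its owner takes the contested channel, and otherwise a fair bit decides. The loser takes its second channel. When the optimum is unique, it is chosen with an advantage of at least $1/(eW)$. Crediting the data rounds and using the synchronization bound in the proof of Lemma 1 gives $\sigma=O(W)$. In contrast, Theorem 1 gives $\tau\ge e^{\Omega(W)}$ for every bounded-state rule with one coin.

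## VII. Conclusion

For a fixed network, bounded-state learning can run in time $\exp(O(W^{1/r}))$ for any $r$, but never in polynomial time. Each increase of $r$ by one costs exactly $M-1$ further acceptance probabilities. With three or more links, the usual log-affine probabilities require exponential time even under the expected-count criterion, and the memory threshold for polynomial time is $(\frac12+o(1))\log_2\ln W$ bits.

These results concern the payoff resolution. Their constants grow quickly with the network size, and the matching rules are not proposed as practical protocols. The lead time for arbitrary acceptance functions when $M\ge3$, and the sharp memory threshold when $M=2$, remain open.
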